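# CHEBYSHEV-HALLEY METHODS OF ORDER FOUR AND JORDAN ALGEBRAS

Claude

*Autonomous unpublished manuscript*

We characterise the operators $F$ between Banach spaces, with invertible derivative, for which a fixed method of the Chebyshev-Halley family has order four at every solution of every equation $F(x)=y$. If the order always exceeds four, one step gives the exact solution. For Halley's method this happens precisely for the operators attached to Jordan algebras. In $\mathbb C^n$, order four forces the system to be triangular unless the method is Chebyshev's, Halley's or the super-Halley method, and the irreducible systems are listed. For gradients in $\mathbb R^n$ with positive definite Hessian, we let the parameter depend on the solution and give a local classification away from points where the third derivative has rank at most one.

## Introduction

Consider two real or complex Banach spaces $X$, $Y$, a connected open set $\Omega\subseteq X$, and an operator $F:\Omega\to Y$ of class $C^3$ whose derivative is invertible at every point. For the equation $F(x)=y$, Gutiérrez and Hernández [**5**], extending the scalar work [**8**], studied the third-order iterations

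$$x_{n+1}=x_n-\Big[I+\tfrac12L_F(x_n)\big[I-\alpha L_F(x_n)\big]^{-1}\Big]u(x_n),\tag{1}$$

where $u(x)=F'(x)^{-1}(F(x)-y)$ and $L_F(x)=F'(x)^{-1}F''(x)u(x)$. Three members of this family are classical, and each is known to be unusually fast on certain problems:

- Chebyshev's method ($\alpha=0$) needs one step when $F^{-1}$ is quadratic.
- Halley's method ($\alpha=1/2$) needs one step when $F$ is a scalar Möbius function.
- The super-Halley method ($\alpha=1$) has order four when $F$ is quadratic.

After comparing them, the authors of [**5**] observe that a scalar equation is solved with order four if $\alpha$ is the value of $1-F'F'''/(3F''^2)$ at the root. They suggest that other parameters could also give faster convergence in Banach spaces. In one variable the three classical values play no special role for order four: the power $x^r$ gains an order with $\alpha=(2r-1)/(3r-3)$, and every $\alpha$ has such a function.

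In this paper we find out when this gain of order occurs for operators. We call $F$ *$\alpha$-superconvergent* if, for every $x^*\in\Omega$, one step of (1) for $y=F(x^*)$, started at $x$, has error $o(\|x-x^*\|^3)$. We obtain the following results.

- Superconvergent operators correspond to commutative algebras. The admissible algebras are the same for all $\alpha$, with exactly three exceptions: $\alpha=0,\,1/2,\,1$ (Theorem 3.1).
- The order of a method over all right-hand sides is three, four or infinite. Halley's method is exact precisely for Jordan algebras (Theorem 3.2).
- In $\mathbb C^n$, $n\geqslant2$, only the three classical methods can be superconvergent on a system that is not triangular. The irreducible systems are the quadratic maps, their inverses, and the inversions of simple Jordan algebras (Theorem 3.3).
- In convex minimisation, a parameter that depends on the root gives nothing new, except where the third derivative has rank at most one (Theorem 3.4).

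The link between the scalar Halley method and the Schwarzian derivative is classical (see [**1**]). Yoshizawa [**13**] expresses the cubic error of Halley's method for matrix variables by a multivariate Schwarzian, and notes that the order is at least four when it vanishes at the root. For $\alpha=1/2$, our equation (5) is the commutative case of a deformation equation of Sokolov and Svinolupov [**12**], who found its compatibility condition in their work on integrable systems. Its gradient case, with its relation to Jordan algebras and symmetric cones, is due to Hildebrand [**9**]. A Liouville theorem for Jordan algebras, with a hypothesis of a different kind, is in [**2**]. To our knowledge, the dependence on $\alpha$, the triangularity theorem, the gap in the possible orders and the rigidity of a variable parameter are new.

## Preliminaries

By an *algebra* we mean the space $X$ with a bounded symmetric bilinear product $\mu(a,b)=ab$, not necessarily associative. We write $L_ab=ab$, $v^1=v$ and $v^{k+1}=vv^k$. A *monomial* of degree $k$ in $v$ is any product of $k$ factors $v$, for instance $v^4$ or $v^2v^2$ when $k=4$.

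For a linear operator $D$, put $\delta D(a,b)=D(ab)-(Da)b-a(Db)$. Thus $D$ is a derivation when $\delta D=0$. The algebra is *Jordan* if $[L_v,L_{v^2}]=0$ for all $v$. It is *Lie triple* if every $[L_u,L_v]$ is a derivation (see [**11**]). In any algebra,

$$\delta[L_z,L_v](v,v)=P(v,z):=zv^3+2v(v(vz))-3v(v^2z),\tag{2}$$

so $P=0$ in a Lie triple algebra. The *translates* of $\mu$ are the products $\mu^\xi=(I+L_\xi)^{-1}\mu$. We call $\mu$ *stably Lie triple* if $\mu^\xi$ is Lie triple for all small $\xi$.

We use the following known facts.

(i) A Jordan algebra is Lie triple, and each of its elements generates an associative subalgebra [**10**].

(ii) An algebra with $P=0$ and no nonzero ideal of square zero is Jordan [**7**].

(iii) A finite-dimensional Jordan algebra with no nonzero ideal of square zero is a direct sum of simple algebras with unit. Over $\mathbb C$, the simple ones are $\mathbb C$, the algebras of nondegenerate quadratic forms, three series of matrix algebras and an exceptional algebra of dimension 27. All of them except $\mathbb C$ have an idempotent other than $0$ and the unit [**10**].

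(iv) A finite-dimensional real Jordan algebra with unit is *Euclidean* if it has an inner product with $\langle ab,c\rangle=\langle a,bc\rangle$. It is then an orthogonal sum of simple ideals. On each of them, $\langle a,b\rangle$ is a positive multiple of $\operatorname{tr}(ab)$, and the derivative of $\log\det$ at $z$ is $v\mapsto\operatorname{tr}(z^{-1}v)$. Each simple ideal other than $\mathbb R$ has an idempotent other than $0$ and its unit [**3**].

The operator $F$ defines at each point $x$ the algebra

$$\mu_x=F'(x)^{-1}F''(x).$$

Put $d=x^*-x$ and $h=F'(x)^{-1}(F(x^*)-F(x))$. With products taken in $\mu_x$, one step of (1) for $y=F(x^*)$ gives the point

$$\Phi(x,x^*)=x+h-\tfrac12(I+\alpha L_h)^{-1}h^2.\tag{3}$$

Throughout, $\beta=1-\alpha$. For an algebra $\mu$ and $w\in X$, we define the bilinear maps

$$M_w(a,b)=w(ab),\qquad N_w(a,b)=a(bw)+b(aw),\qquad V_w=\beta N_w-\alpha M_w.$$

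They depend quadratically on $\mu$, and $\delta L_w=M_w-N_w$. We write $V_w'[\nu]$ for the derivative of $V_w$ with respect to $\mu$ in the direction $\nu$.

First, we turn superconvergence into a differential equation.

**LEMMA 2.1.** *We have $\Phi(x,x^*)-x^*=o(\|d\|^3)$ as $x\to x^*$ if and only if, at the point $x^*$,*

$$F'^{-1}F'''(v,v,v)=3\beta v^3\quad\text{for all }v.\tag{4}$$

*This is equivalent to*

$$\partial_w\mu_x=V_w(\mu_x)\quad\text{for all }w,\text{ at }x=x^*.\tag{5}$$

PROOF: Let $T=F'^{-1}F'''$. Up to $o(\|d\|^3)$ we have $h=d+\frac12d^2+\frac16T(d,d,d)$, $h^2=d^2+d^3$ and $h^3=d^3$. Hence (3) gives

$$\Phi(x,x^*)-x^*=\tfrac16\big(T(d,d,d)-3\beta d^3\big)+o(\|d\|^3).$$

By continuity, $T$ and the product may be taken at $x^*$, which proves the first claim. The polarised form of (4) is $T(w,\cdot,\cdot)=\beta(M_w+N_w)$. Since $\partial_w\mu_x=T(w,\cdot,\cdot)-M_w$, this is (5). ∎

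The next identity is where $\alpha=0$ and $\alpha=1$ become exceptional.

**LEMMA 2.2.** *In every algebra,*

$$V_v'[V_u]-V_u'[V_v]=\alpha\beta\,\delta[L_u,L_v].\tag{6}$$

*Suppose that $\mu_x$ is of class $C^2$ and satisfies (5) on an open set, with a parameter $\beta=\beta(x)$ of class $C^1$. Let $\omega=\beta'(x)$. Then*

$$\alpha\beta\,\delta[L_u,L_v]+\omega(u)(M_v+N_v)-\omega(v)(M_u+N_u)=0.\tag{7}$$

PROOF: Evaluating at $(a,b)$, we find

$$\begin{aligned}
M_v'[M_u]&=u(v(ab))+v(u(ab)),\\
N_v'[N_u]&=\big\{(au)(bv)+a\big(u(vb)+v(ub)+b(uv)\big)\big\}+\{a\leftrightarrow b\},\\
M_v'[N_u]+N_v'[M_u]&=v(u(ab))+(uv)(ab)\\
&\quad+\big\{a(u(vb))+v(a(ub))+u(a(vb))\big\}+\{a\leftrightarrow b\}.
\end{aligned}$$

The first two expressions are symmetric in $u,v$. Subtracting from the third the same expression with $u,v$ exchanged leaves $-\delta[L_u,L_v](a,b)$. The third expression has coefficient $-\alpha\beta$ in $V_v'[V_u]$, so (6) follows.

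Finally, $\partial_u\partial_v\mu_x=V_v'[V_u]+\omega(u)(M_v+N_v)$ is symmetric in $u,v$, which gives (7). ∎

The value $\alpha=1/2$ is exceptional for a different reason.

**LEMMA 2.3.** *Fix $\alpha$ and an algebra $\mu$. For small $x$, let $\nu(x)$ be the value at $t=1$ of the solution of $\dot\nu=V_x(\nu)$ that starts at $\mu$. Then $\nu(x)$ is isomorphic to $\mu^{\xi(x)}$, where $\xi$ is analytic near $0$, $\xi(0)=0$ and $\xi'(0)=(2\alpha-1)I$. If $\alpha=1/2$, then $\xi\equiv0$.*

PROOF: Denote by $L^\xi$ the multiplication operators of $\mu^\xi$, and solve

$$\dot g=\beta L^\xi_{gx}\,g,\qquad \dot\xi=(\alpha-\beta)gx,\qquad g(0)=I,\quad\xi(0)=0.$$

For small $x$, the solution exists on $[0,1]$, is analytic in $x$, and has $g$ invertible. Put $\nu(a,b)=g^{-1}\mu^\xi(ga,gb)$. Then $g^{-1}\dot g=\beta L_x$, with $L_x$ taken in $\nu$. The derivative of $\mu^\xi$ in a direction $\zeta$ is $-M_\zeta(\mu^\xi)$. Therefore

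$$\dot\nu=-\beta\,\delta L_x-(\alpha-\beta)M_x=V_x(\nu).$$

It remains to take for $\xi(x)$ the value of $\xi$ at $t=1$. ∎

**LEMMA 2.4.** *An $\alpha$-superconvergent operator is analytic. For $x\in\Omega$ and small $d$,*

$$F(x+d)=F(x)+F'(x)\sum_{k\geqslant1}\frac{p_k(d)}{k!},\tag{8}$$

*where $p_k(d)$ is a combination of monomials of degree $k$ in the algebra $\mu_x$, with coefficients that depend only on $\alpha$. In particular,*

$$p_1=d,\quad p_2=d^2,\quad p_3=3\beta d^3,\quad p_4=3\beta\big[(5\beta-1)d^4+\beta\,d^2d^2\big].$$

*If $d$ generates an associative subalgebra, the sum in (8) is the power series $\psi(d)$, where $\psi(0)=0$ and*

$$\psi'(t)=\big(1+(3\alpha-2)t\big)^{1/(3\alpha-2)}\qquad(\psi'(t)=e^t\text{ if }\alpha=2/3).$$

PROOF: Along the segment $x+td$, the pair $(\mu,F')$ solves $\dot\mu=V_d(\mu)$, $\dot F'=F'L_d$. This system is polynomial in the unknowns and in $d$, so its solution at $t=1$ is analytic in $d$.

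Differentiating $F^{(k)}(d,\dots,d)=F'p_k(d)$ in the direction $d$ gives $p_{k+1}=d\,p_k+p_k'[V_d]$. This proves (8) by induction and yields the listed terms.

In the associative case, $p_k(d)=c_kd^k$ with $c_k$ depending only on $\alpha$. The scalar function $\psi$ satisfies (4) and $\psi'(0)=\psi''(0)=1$, so $c_k=\psi^{(k)}(0)$. ∎

We now study the algebras that will correspond to $\alpha\notin\{0,1/2,1\}$.

**LEMMA 2.5.** *Let $e$ be an idempotent of a stably Lie triple algebra. Then $L_e$ is a projection that commutes with every $L_a$. In particular, its range and its kernel are ideals.*

PROOF: Write $L=L_e$. The identity $P(e,\cdot)=0$ reads $L(L-I)(2L-I)=0$, so $X$ is the sum of the eigenspaces of $L$ for $0$, $1/2$, $1$.

In $\mu^{te}$, the element $(1+t)e$ is idempotent, and its multiplication operator is $(1+t)(I+tL)^{-1}L$. An eigenvalue $1/2$ of $L$ would give this operator the eigenvalue $(1+t)/(2+t)$. For small $t\ne0$ this number is not $0$, $1/2$ or $1$, although $\mu^{te}$ is Lie triple. Hence $L^2=L$.

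The derivation $D=[L,L_a]$ satisfies $De=L^2a-La=0$. Therefore $[D,L]=L_{De}=0$, that is, $2LL_aL=LL_a+L_aL$. Multiplying by $L$ on either side gives $LL_a=LL_aL=L_aL$. ∎

**LEMMA 2.6.** *A stably Lie triple algebra $A$ of dimension $n$ over $\mathbb C$ has a chain of ideals of dimensions $1,2,\dots,n$.*

PROOF: Choose ideals $0=R_0\subset\dots\subset R_k$ with $R_{i+1}^2\subseteq R_i$, such that $B=A/R_k$ has no nonzero ideal of square zero. Translates pass to quotients, so $B$ is stably Lie triple. By (ii), (iii) and Lemma 2.5, $B$ is a sum of copies of $\mathbb C$, and so is associative. Put $R_{k+1}=A$.

Write $D(u,v)=[L_u,L_v]$, and use the same symbol for linear spans. For $0\leqslant i\leqslant k$ and $R=R_{i+1}$, we have

$$D(A,R)R+D(R,R)A\subseteq R_i.\tag{9}$$

For $i<k$ this follows from $R^2\subseteq R_i$, and for $i=k$ from the associativity of $B$.

Every $D\in D(A,A)$ is a derivation that preserves ideals, and

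$$[D,L_a]=L_{Da},\qquad[D,D(u,v)]=D(Du,v)+D(u,Dv).$$

Hence $\mathfrak g=L_A+D(A,A)$ is a Lie algebra, and the spaces $\mathfrak g_i=L_{R_i}+D(A,R_i)$ are ideals of it. The same formulas and (9) give

$$[\mathfrak g_{i+1},\mathfrak g_{i+1}]\subseteq D(R,R)+\mathfrak g_i,\qquad[D(R,R),D(R,R)]\subseteq\mathfrak g_i.$$

So each $\mathfrak g_{i+1}/\mathfrak g_i$ is solvable, and therefore $\mathfrak g$ is solvable. By Lie's theorem, it preserves a complete flag of subspaces. These are invariant under every $L_a$, so they are ideals. ∎

The last lemma deals with a variable parameter. Taking $u=z$ in (7) and evaluating at $(v,v)$, we obtain

$$\kappa P(v,z)+3\omega(z)v^3-\omega(v)\big(zv^2+2v(vz)\big)=0,\tag{10}$$

with $\kappa=\alpha\beta$.

**LEMMA 2.7.** *Let a finite-dimensional real algebra have an inner product with $\langle ab,c\rangle=\langle a,bc\rangle$. Suppose that (10) holds for some $\kappa\in\mathbb R$ and $\omega=\langle\omega^\sharp,\cdot\rangle$. Then*

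$$\kappa[L_v,L_{v^2}]z=\omega(z)v^3-\langle v^3,z\rangle\omega^\sharp.\tag{11}$$

*If $\omega\ne0$, then $\langle v^2,v\rangle$ is a multiple of the cube of a linear form.*

PROOF: All the $L_a$ are symmetric. Regard (10) as an identity between operators acting on $z$. Subtracting its transpose gives (11).

Let $\omega\neq0$. A subalgebra with nonzero product contains a nonzero idempotent, namely a multiple of a point that maximises $\langle v^2,v\rangle$ on its unit sphere. We may therefore assume that there is an idempotent $e\ne0$. Put $L=L_e$ and $m=\omega(e)$. For $v=e$, (10) becomes

$$\kappa L(I-L)(I-2L)z+3\omega(z)e-mL(I+2L)z=0.$$

Since $L$ preserves $e^\perp$, the form $\omega$ vanishes on $e^\perp$. Thus $m\ne0$ and $e$ is parallel to $\omega^\sharp$. It follows that $e$ is the only nonzero idempotent.

Suppose that $L$ has an eigenvalue $\lambda\ne0$ on $e^\perp$, with eigenspace $E$, and let $y\in E$ be any unit vector. The last equation gives

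$$\kappa(1-\lambda)(1-2\lambda)=m(1+2\lambda),\tag{12}$$

so $\lambda\ne1/2,\,1$. Now take $v=y$, $z=e$ in (10), and form the inner products with $y$ and with $e$:

$$m\|y^2\|^2=\kappa\langle(L-\lambda)y^2,y^2\rangle,\qquad\lambda\langle y^2,y\rangle\big[3m+\kappa(1-\lambda)\big]=0.\tag{13}$$

As $\langle y^2,e\rangle=\lambda\ne0$, the first equation shows that $\kappa\ne0$. If $3m=-\kappa(1-\lambda)$, then (12) gives $\lambda=1$, which is excluded. So the cubic form vanishes on $E$, and by polarisation $y^2\perp E$.

Differentiating (11) at $v=e$ in the direction $y$, with $z=y$, gives

$$\kappa(2\lambda-1)(L-\lambda)y^2\in\mathbb Re.$$

Hence $y^2\in E+\mathbb Re$, and so $y^2\in\mathbb Re$. Then (13) gives $m=\kappa(1-\lambda)$, and (12) gives $\lambda=0$, a contradiction.

Thus $L$ vanishes on $e^\perp$, which is therefore a subalgebra. It has no nonzero idempotent, so its product is zero. Consequently $\langle v^2,v\rangle=\langle v,e\rangle^3/\|e\|^4$. ∎

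## Main Theorems

We begin with the correspondence between operators and algebras.

**THEOREM 3.1.** *Fix $\alpha$ and $x_0\in\Omega$. An $\alpha$-superconvergent operator is analytic, and it is determined by $F(x_0)$, $F'(x_0)$ and the algebra $\mu_{x_0}$. The algebras that occur in this way, for operators defined near $x_0$, are the following.*

*(a) If $\alpha=1$, all algebras. The operators are those of degree at most two.*

*(b) If $\alpha=0$, all algebras. The operators are the local inverses of those of degree at most two.*

*(c) If $\alpha=1/2$, exactly the Lie triple algebras.*

*(d) For every other $\alpha$, exactly the stably Lie triple algebras.*

PROOF: The first assertion follows from Lemma 2.4 and the connectedness of $\Omega$. We may assume that $x_0=0$, $F(0)=0$ and $F'(0)=I$.

For $\alpha=1$, (4) says that $F'''=0$, and $x+\frac12x^2$ has the prescribed algebra at $0$. For $\alpha=0$, (3) is the Taylor polynomial of degree two of $F^{-1}$. So the local inverse of $h\mapsto h-\frac12h^2$ is superconvergent, and it has the prescribed algebra. By uniqueness, there are no other operators.

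Let $\alpha\beta\ne0$, and let $F$ be superconvergent. By (5), $\mu_x$ is smooth. By (7) with $\omega=0$, every $\mu_x$ is Lie triple. Moreover, $\mu_x$ is the algebra $\nu(x)$ of Lemma 2.3 for $\mu=\mu_0$. If $\alpha\ne1/2$, the inverse function theorem shows that $\xi(x)$ covers a neighbourhood of $0$. Thus $\mu_0$ is stably Lie triple.

Conversely, let $\mu$ be as in (c) or (d). For pairs $Z=(\nu,J)$, consisting of a product and a linear operator, put

$$W_w(Z)=(V_w(\nu),\,JL_w),$$

with $L_w$ taken in $\nu$. For small $x$, let $Z(x)=(\nu(x),J(x))$ be the value at $t=1$ of the solution of $\dot Z=W_x(Z)$ that starts at $(\mu,I)$. Its value at time $t$ is then $Z(tx)$. By Lemma 2.3, every $\nu(x)$ is Lie triple.

We claim that $W_v'[W_u]=W_u'[W_v]$ at each $Z(x)$. For the first component this is (6). The second component of $W_v'[W_u]$ is the operator

$$b\mapsto\beta J\big(u(vb)+v(ub)+b(uv)\big),$$

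which is symmetric in $u,v$. This proves the claim.

Fix $z$ and put $E(t)=t\big[(\partial_zZ)(tx)-W_z(Z(tx))\big]$. Then $E(0)=0$ and

$$\dot E=W_x'[E]+t\big(W_x'[W_z]-W_z'[W_x]\big)=W_x'[E].$$

Hence $E=0$, that is, $\partial_zZ=W_z(Z)$.

In particular, $(\partial_zJ)v=J\nu(z,v)$ is symmetric in $z,v$. Therefore $J$ is the derivative of $F(x)=\int_0^1J(tx)x\,dt$. This operator has $\mu_x=\nu(x)$ near $0$, so it satisfies (5). ∎

We say that the method is *exact* for $F$ if $\Phi(x,x^*)=x^*$ for all $x,x^*\in\Omega$ for which (3) is defined. No closeness of $x$ to $x^*$ is required.

**THEOREM 3.2.** *Let $F$ be $\alpha$-superconvergent.*

*(a) The error of one step is*

$$\Phi(x,x^*)-x^*=\frac\alpha8\big(\alpha\,d^2d^2-(1-\alpha)\,d^4\big)+O(\|d\|^5).$$

*(b) If this error is $o(\|d\|^4)$ at every $x^*\in\Omega$, the method is exact.*

*(c) For $\alpha=1/2$, the method is exact if and only if $\mu_{x_0}$ is a Jordan algebra. In that case, for small $d$,*

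$$F(x_0+d)=F(x_0)+F'(x_0)\big(I-\tfrac12L_d\big)^{-1}d.\tag{14}$$

*Every Jordan algebra occurs. Exactness is automatic if $\mu_{x_0}$ has no nonzero ideal of square zero.*

PROOF: By Lemma 2.4, up to terms of degree five,

$$h=d+\tfrac12d^2+\tfrac\beta2d^3+\tfrac\beta8\big[(5\beta-1)d^4+\beta d^2d^2\big],$$

$$h^2=d^2+d^3+\beta d^4+\tfrac14d^2d^2,\qquad h^3=d^3+d^4+\tfrac12d^2d^2,\qquad h^4=d^4.$$

Substituting in $\Phi-x=h-\frac12h^2+\frac\alpha2h^3-\frac{\alpha^2}2h^4+\cdots$ gives (a).

The equality $\Phi(x,x^*)=x^*$ can be written as $(I+\alpha L_h)(h-d)=\frac12h^2$, and both sides are analytic on $\Omega\times\Omega$. It is therefore enough to prove it for $x$ in some open set and $x^*$ near $x$.

For $\alpha=0$, exactness follows from Theorem 3.1(b). For $\alpha\ne0$, the hypothesis of (b) says that, in every algebra $\mu_x$,

$$\alpha\,v^2v^2=\beta\,v^4.\tag{15}$$

Differentiating with respect to $v$ in the direction $z$, we get

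$$4\alpha\,v^2(vz)=\beta\big[zv^3+v(v^2z)+2v(v(vz))\big].\tag{16}$$

*Case $\alpha=1$.* Here $F$ is quadratic. At $x_1=x+h$ we have

$$F(x_1)-F(x^*)=\tfrac12F''(h,h),\qquad F'(x_1)=F'(x)(I+L_h).$$

Taking products in $\mu_{x_1}$, we obtain $\Phi=x_1-\frac12h^2$ and $F(\Phi)-F(x^*)=\frac18F'(x_1)(h^2h^2)$. This is zero by (15), and $F$ is locally injective, so $\Phi=x^*$.

*Case $\alpha=1/2$.* Since $P=0$, (16) becomes $v^2(vz)=v(v^2z)$. Thus (15) implies that the algebra is Jordan.

Conversely, suppose that $\mu_{x_0}$ is Jordan. By Lemma 2.3, so is $\mu_x$ for $x$ near $x_0$. By (i) and Lemma 2.4, with $\psi(t)=t/(1-t/2)$, we have $h=(I-\frac12L_d)^{-1}d$, which is (14). Equivalently, $h=(I+\frac12L_h)d$. Since (3) reads $\Phi=x+(I+\frac12L_h)^{-1}h$, we get $\Phi=x^*$. The last two assertions of (c) follow from (i), Theorem 3.1(c) and (ii).

*Case $\alpha\notin\{0,1/2,1\}$.* We show that every monomial of degree at least five vanishes. By Lemma 2.3, (15) holds in all small translates of $\mu_x$. Differentiating it in $\mu^{tv}$ at $t=0$ gives

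$$\alpha\big[v(v^2v^2)+2v^2v^3\big]=3\beta v^5.$$

Together with (15), this yields $\alpha\,v(v^2v^2)=\alpha\,v^2v^3=\beta v^5$. Then $0=\alpha P(v,v^2)=2(\alpha-\beta)v^5$. So all monomials of degree five vanish.

As $v^2v^2$ is a multiple of $v^4$, induction on the degree leaves only $v^3v^3$, $v^2v^4$, $v^3v^4$ and $v^4v^4$ to be considered. The first three vanish, in turn, by $P(v,v^3)=0$, by (16) with $z=v^3$, and by $P(v,v^4)=0$. For the last one, the derivation $D=[L_v,L_{v^2}]$ satisfies

$$Dv=(1-\beta/\alpha)v^4,\qquad Dv^4=0.$$

Applying $D$ to $vv^4=0$ gives $v^4v^4=0$.

By (3) and (8), $\Phi(x,x+d)-(x+d)$ is a convergent series of monomials in $d$. Its terms of degree at most four vanish by (a) and (15), and we have just seen that the others vanish too. ∎

Now let $X=Y=\mathbb C^n$. We call $F$ *reducible* if there is a subspace $X_1\ne0,X$ such that $F'(x)X_1$ does not depend on $x$. Locally, after linear changes of coordinates, this means that some $k$ of the equations, $0<k<n$, involve only $k$ of the unknowns. We call $F$ *triangular* if, in suitable linear coordinates of $X$ and $Y$, $\partial F_i/\partial x_j=0$ for $j>i$. A triangular system is solved as a succession of scalar equations.

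**THEOREM 3.3.** *Let $X=Y=\mathbb C^n$, $n\geqslant2$, and let $F$ be $\alpha$-superconvergent. If $\alpha\notin\{0,1/2,1\}$, then $F$ is triangular. If $F$ is irreducible, then one of the following holds near each point:*

*(a) $\alpha=1$ and $F$ is quadratic;*

*(b) $\alpha=0$ and $F^{-1}$ is quadratic;*

*(c) $\alpha=1/2$ and, up to affine changes of variables in $X$ and $Y$, $F$ is the inversion $z\mapsto z^{-1}$ of a simple Jordan algebra.*

*Conversely, the operators in (a)–(c) are superconvergent. Each case contains irreducible operators for every $n\geqslant3$.*

PROOF: We first check that $F'(x)X_1$ is constant if and only if $X_1$ is an ideal of $\mu_{x_0}$. If it is constant, differentiation gives $F''(x_0)(w,X_1)\subseteq F'(x_0)X_1$ for all $w$, so $X_1$ is an ideal. If $X_1$ is an ideal, the derivative of each $p_k$ in a direction of $X_1$ lies in $X_1$. By (8), $F'(x)X_1\subseteq F'(x_0)X_1$ near $x_0$, and hence on $\Omega$. Equality holds because the dimensions agree.

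The first assertion now follows from Theorem 3.1(d) and Lemma 2.6.

If $F$ is irreducible, then $\alpha\in\{0,1/2,1\}$ and $\mu_{x_0}$ has no ideals other than $0$ and $X$. Its product is not zero, since $n\geqslant2$. Cases (a) and (b) come from Theorem 3.1. For $\alpha=1/2$, (ii) and (iii) show that $\mu_{x_0}$ is a simple Jordan algebra with a unit $e$. Then (14) becomes

$$F(x_0+d)=F(x_0)+2F'(x_0)\big[(e-\tfrac12d)^{-1}-e\big],$$

which is (c).

The converse follows from Theorems 3.1 and 3.2. The Jordan algebra of a nondegenerate quadratic form on $\mathbb C^{n-1}$ is simple of dimension $n$ when $n\geqslant3$. It gives an irreducible operator for each of the three parameters. ∎

NOTE. By (iii), the operators in (c) are $z/q(z)$ for a nondegenerate quadratic form $q$, the inversion of symmetric matrices, of all square matrices or of skew-symmetric matrices of even order, and one exceptional map of $\mathbb C^{27}$. For a real system, the theorem applies to its holomorphic extension near a point.

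Finally, we allow the parameter to depend on the root, as in the scalar observation of [**5**].

**THEOREM 3.4.** *Let $f$ be of class $C^5$ on $\Omega\subseteq\mathbb R^n$, with positive definite Hessian, and let $F=\nabla f$. Suppose that, for every $x^*\in\Omega$, some real $\alpha=\alpha(x^*)$ gives $\Phi(x,x^*)-x^*=o(\|d\|^3)$. Let $x_0$ be a point where $f'''(x_0)$ is not a multiple of the cube of a linear form.*

*Then $\alpha$ is constant near $x_0$. There, up to an affine change of variable and the addition of an affine function, one of the following holds:*

*(a) $\alpha=1$ and $f$ is a cubic polynomial;*

*(b) $\alpha=0$ and the Legendre transform of $f$ is a cubic polynomial;*

*(c) $\alpha=1/2$ and*

$$f=\tfrac12\|z_0\|^2-\sum_jc_j\log\det z_j,$$

*where $c_j>0$ and each $z_j$, $j\geqslant1$, varies near the unit of a simple Euclidean Jordan algebra;*

*(d) $\alpha\notin\{0,1/2,1\}$ and $f$ is separable:*

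$$f=\tfrac12\|z_0\|^2+\sum_jc_j\Psi(t_j),$$

*where $c_j>0$, the $t_j$ are real variables and $\Psi'=\psi$.*

*Conversely, the gradients of these functions are superconvergent for the stated $\alpha$.*

PROOF: Give $\mu_x$ the inner product $\langle a,b\rangle=f''(x)(a,b)$. Then $\langle ab,c\rangle=f'''(x)(a,b,c)$ is symmetric.

Choose $v$ with $v^2\ne0$ at $x_0$. Since $\langle v^3,v\rangle=\|v^2\|^2$, equation (4) shows that $\beta$ is of class $C^1$ near $x_0$. So (10) holds there. The hypothesis on $f'''$ persists near $x_0$, and Lemma 2.7 gives $\omega=0$. Hence $\alpha$ is constant near $x_0$. Cases (a) and (b) follow from Theorem 3.1.

Let $\alpha\beta\ne0$. By (11), $\mu_{x_0}$ is Jordan. It is the orthogonal sum of the ideals $A_0=\{a:L_a=0\}$ and $A_1=A_0^\perp$. If $a^2=0$, then $P(a,\cdot)=2L_a^3=0$, and so $L_a=0$ by symmetry. Thus $A_1$ has no nonzero ideal of square zero. By (iii) it has a unit, so it is Euclidean.

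If $\alpha\ne1/2$, Lemma 2.5 and (iv) show that $A_1$ is an orthogonal sum of copies of $\mathbb R$. Lemma 2.4 then gives (d), where the $t_j$ are the coordinates with respect to the units $e_j$ of these copies and $c_j=\|e_j\|^2$.

If $\alpha=1/2$, give $A_1$ the Jordan product $-\frac12ab$, with unit $e$. Write $d=d_0+d_1$ with $d_i\in A_i$. Then (14) reads

$$f'(x_0+d)v=f'(x_0)v+\big\langle d_0+e-(e+d_1)^{-1},\,v\big\rangle.$$

By (iv), integration gives (c), with $z_0=d_0$ and $\sum_{j\geqslant1} z_j=e+d_1$.

The converse follows from Theorems 3.1 and 3.2 and, in case (d), from the fact that $\psi$ satisfies (4). ∎

NOTE. The hypothesis on $f'''(x_0)$ cannot be dropped. For $f=\varphi(t)+\frac12\|z_0\|^2$ with $\varphi''>0$ and $\varphi'''\ne0$, the scalar rule of [**5**] provides a parameter that in general varies with the root. We have not classified the case of a variable parameter for arbitrary operators.

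The logarithmic terms in (c) are, up to a positive factor, the self-scaled barriers of interior-point theory [**6**].

Theorems 3.1, 3.3 and 3.4 use only the cubic term of the error. They therefore hold for every method $x\mapsto x-\Delta(L_F(x))u(x)$ of Gander's type [**4**] with $\Delta$ analytic at $0$ and $\Delta(s)=1+\frac12s+\frac\alpha2s^2+\cdots$.

## Examples

EXAMPLE 1. Consider $F(Z)=-Z^{-1}$ on the positive definite symmetric matrices, and the equation $F(Z)=-C$ with $C$ positive definite. By a congruence, any starting point can be moved to $Z_0=I$. The algebra at $I$ is $(U,V)\mapsto-(UV+VU)$, which is Jordan, and $F$ has the form (14). The operator to be inverted in Halley's method is $V\mapsto\frac12(CV+VC)$, which is invertible. So Halley's method reaches $C^{-1}$ in one step from every starting point.

In contrast, with the spectral norm, the Kantorovich-type conditions of [**5**] require $\|C-I\|\leqslant1/4$. Newton's first iterate $2I-C$ leaves the domain as soon as $C$ has an eigenvalue at least $2$.

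By Theorem 3.2, Halley's method is also exact for $x/(1-\ell(x))$, with $\ell$ a bounded linear form on a Banach space, and for $(1-xc)^{-1}x$ in an associative Banach algebra. The corresponding Jordan products are $\ell(u)v+\ell(v)u$ and $ucv+vcu$.

EXAMPLE 2. Let $F(Z)=Z^r$, $r\ne0,1$, on the complex $m\times m$ matrices near $I$. By homogeneity, (4) with $v=Z$ forces $\alpha=(2r-1)/(3r-3)$ at every root. The algebra at $I$ is $\frac{r-1}2(UV+VU)$, which is simple. So, for $m\geqslant2$, Theorem 3.3 leaves only three exponents. Table 1 shows the largest order that holds at all roots near $I$.

Table 1. Order for the equation $Z^r=C$

| $r$ | $\alpha$ | $m=1$ | $m\geqslant2$ |
|---|---|---|---|
| $1/2$ | $0$ | exact | exact |
| $-1$ | $1/2$ | exact | exact |
| $2$ | $1$ | $4$ | $4$ |
| any other | $(2r-1)/(3r-3)$ | $4$ | $3$ |

EXAMPLE 3. On $\mathbb R^3$, let $e_1^2=e_2$ and $e_2^2=e_3$, with all other products of basis vectors equal to zero. In this algebra and in its translates, a product of four factors depends only on their first coordinates. Since $\delta[L_u,L_v]$ is antisymmetric in $u,v$, it vanishes. So the algebra is stably Lie triple, although it is not Jordan. For each $\alpha$, formula (8) gives the superconvergent operator

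$$F(x)=\Big(x_1,\;x_2+\tfrac12x_1^2,\;x_3+\tfrac12\big(x_2+\tfrac\beta2x_1^2\big)^2\Big).$$

It is triangular, and a direct computation gives $\Phi(0,d)-d=\frac{\alpha^2}8d_1^4\,e_3$. In particular, Halley's method can have an error of order four at every root without being exact, which is impossible in one variable.

## References

[1] G. Alefeld, 'On the convergence of Halley's method', *Amer. Math. Monthly* **88** (1981), 530–536.

[2] W. Bertram, 'Un théorème de Liouville pour les algèbres de Jordan', *Bull. Soc. Math. France* **124** (1996), 299–327.

[3] J. Faraut and A. Korányi, *Analysis on symmetric cones* (Clarendon Press, Oxford, 1994).

[4] W. Gander, 'On Halley's iteration method', *Amer. Math. Monthly* **92** (1985), 131–134.

[5] J.M. Gutiérrez and M.A. Hernández, 'A family of Chebyshev-Halley type methods in Banach spaces', *Bull. Austral. Math. Soc.* **55** (1997), 113–130.

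[6] R.A. Hauser and O. Güler, 'Self-scaled barrier functions on symmetric cones and their classification', *Found. Comput. Math.* **2** (2002), 121–143.

[7] I.R. Hentzel and L.A. Peresi, 'Almost Jordan rings', *Proc. Amer. Math. Soc.* **104** (1988), 343–348.

[8] M.A. Hernández and M.A. Salanova, 'A family of Chebyshev-Halley type methods', *Intern. J. Computer Math.* **47** (1993), 59–63.

[9] R. Hildebrand, 'Hessian potentials with parallel derivatives', *Results Math.* **74** (2019).

[10] N. Jacobson, *Structure and representations of Jordan algebras* (American Mathematical Society, Providence, 1968).

[11] J.M. Osborn, 'Commutative algebras satisfying an identity of degree four', *Proc. Amer. Math. Soc.* **16** (1965), 1114–1120.

[12] V.V. Sokolov and S.I. Svinolupov, 'Deformations of nonassociative algebras and integrable differential equations', *Acta Appl. Math.* **41** (1995), 323–339.

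[13] S. Yoshizawa, 'Halley's method for rectangular matrix variables and the matrix Schwarzian derivative', arXiv:2609.06592 (2026).
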